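# Sharp bounds for rectangular and block branching in bilevel convex programming with a Lipschitz value function

Claude

*Autonomous unpublished manuscript*

**Abstract** Tuy, Migdalas and Hoai-Phuong solve bilevel programs by rectangular branching on the $m$ linking variables through which the leader acts on the follower. We determine how far such branching can be improved when the data are convex, $m$ is fixed, the follower's value function is Lipschitz on the initial box, and both levels have tolerance $\varepsilon$. Divide the linking variables into blocks of sizes $m_1\ge m_2\ge\cdots$, and allow any branching hyperplane that involves a single block. With bounds from convex relaxations, the worst-case number of cells has exact order $\varepsilon^{-(m-(m_1+m_2)/2)}$. In particular, for $m\ge2$ the best order for boxes is $\varepsilon^{-(m-1)}$. Standard bisection attains it, and one bilevel linear program requires it in every linear coordinate system. Hyperplanes involving at most $k$ variables attain the unrestricted order $\varepsilon^{-m/2}$ if and only if $k\ge m/2$.

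**Keywords** Bilevel convex programming · Branch-reduce-and-bound method · Rectangular subdivision · Binary space partition · Macbeath region · Lower bounds

**AMS subject classification** 90C26 · 90C57 · 90C60 · 52A27

## 1 Introduction

In many two-level decision problems the leader has a large number of variables, but the follower feels them only through a short vector $u\in\mathbb R^m$, such as a list of allocated resources. If all data are convex, the only nonconvex requirement is that the follower's cost must not exceed its optimal value $\theta(u)$. It is then natural to subdivide the space of $u$ and to treat the other variables by convex programming.

Tuy, Migdalas and Hoai-Phuong [17] developed this idea through monotonic optimization. Their branch-reduce-and-bound (BRB) method bisects boxes in the space of $u$, shrinks them by monotonicity cuts and, for convex data, bounds them by convex programs. They gave no estimate of the number of boxes. Exact solution is NP-hard already for linear data and $m=1$ [16], so we ask for the cost of reaching a tolerance $\varepsilon$.

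Several earlier results bear on this question. When bounds have an error quadratic in the diameter, $O(\varepsilon^{-m/2})$ boxes suffice. This is the second-order regime in the study of the cluster problem [8, 18]. Value functions, however, are seldom smooth. By the theorems of Dudley [9] and Bronshtein and Ivanov [5], every Lipschitz convex function on a cube can still be approximated with $O(\varepsilon^{-m/2})$ affine pieces, and for $m=1$ bisection finds them [15]. In higher dimension these pieces need not be boxes or arise from successive cuts.

The closest constructions are those of Arya, da Fonseca and Mount. They obtained space-time trade-offs with quadtrees [3], and optimal size and logarithmic depth with an acyclic graph of overlapping ellipsoids [2]. The latter is not a branching tree, and its cells have no product structure. In integer programming, the effect of sparse disjunctions on tree size is studied in [4], and lower bounds for general trees are given in [7].

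The purpose of this paper is to find the exact order for boxes, for arbitrary hyperplanes, and for all block structures between them. We assume convex data, fixed $m$, and a value function that is Lipschitz on the whole initial box. Let each cut involve one of several prescribed blocks of variables, of sizes $m_1\ge m_2\ge\cdots$, with $m_2=0$ if there is only one block. We prove that, with convex relaxations as bounds, the worst-case number of cells is

$$\Theta(\varepsilon^{-\alpha}),\qquad \alpha=m-\frac{m_1+m_2}{2}. \tag{1}$$

Thus two blocks are as good as one, but every variable outside the two largest blocks costs a full factor $1/\varepsilon$. For $m\ge2$ the convex bound of [17] can need $\varepsilon^{-m}$ boxes. A better convex bound saves exactly one power of $1/\varepsilon$, and any further saving in this framework requires oblique cuts.

The main step is a strengthening of Dudley's theorem: the $O(\varepsilon^{-m/2})$ pieces can be the leaves of a binary tree of logarithmic depth in which each cut involves only one of two prescribed blocks. To our knowledge this is new even without the restriction to blocks.

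Section 2 proves two integral estimates for convex functions, and Sect. 3 states the problem and the model. Section 4 constructs the tree, Sect. 5 analyses standard bisection, and Sect. 6 proves the matching lower bound. Section 7 treats sparse cuts, and Sect. 8 gives two examples.

## 2 Some facts on Macbeath regions

We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ with $C$ depending only on the dimension. The Euclidean norm is $|\cdot|$ and its unit ball is $B$. For a convex body $W=-W$ in $\mathbb R^n$, the norm with unit ball $W$ is $\|\cdot\|_W$. Auerbach's lemma gives dual bases $e_i$, $f_i$ with $\|e_i\|_W=1$ and

$$\max_i|f_i\cdot w|\le\|w\|_W\le\sum_i|f_i\cdot w|. \tag{2}$$

It follows that $|\det(f_1,\dots,f_n)|\lesssim1/\operatorname{vol}W$, and that the polar body satisfies $\operatorname{vol}W^\circ\gtrsim1/\operatorname{vol}W$.

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, and put $\psi=\varphi+\frac12|\cdot|^2$. For $0<\varepsilon\le1$ define

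$$M(u,\varepsilon)=\{w\mid \psi(u+w)+\psi(u-w)-2\psi(u)\le\varepsilon\}.$$

This symmetric convex body depends continuously on $u$. It is a version for functions of the regions of Macbeath [12], and the next proposition adapts their standard properties [10].

**Proposition 1** *Let $0<\varepsilon\le\eta\le1$.*

(a) $\frac\varepsilon3B\subset M(u,\varepsilon)\subset\sqrt\varepsilon B$ *and* $M(u,\varepsilon)\subset M(u,\eta)\subset\frac\eta\varepsilon M(u,\varepsilon)$.

(b) *There is an affine function $\ell$ with $\ell\le\varphi\le\ell+\varepsilon$ on $u+M(u,\varepsilon)$.*

(c) *If $v\in u+\frac14M(u,\varepsilon)$, then $\frac14M(u,\varepsilon)\subset M(v,\varepsilon)\subset2M(u,\varepsilon)$.*

*Proof* The second difference defining $M$ is convex in $w$ and lies between $|w|^2$ and $2|w|+|w|^2$. This gives (a). For (b), let $\ell$ support $\varphi$ at $u$. The values of $\varphi-\ell$ at $u\pm w$ are nonnegative and have sum at most $\varepsilon$.

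For (c), subtract from $\psi$ a supporting affine function at $u$, obtaining $\tilde\psi\ge0$. Write $M=M(u,\varepsilon)$. Then $\tilde\psi\le s\varepsilon$ on $u+sM$ for $0\le s\le1$. If $w\in\frac14M$, then $\tilde\psi(v\pm w)\le\varepsilon/2$, so $w\in M(v,\varepsilon)$. If $w\in M(v,\varepsilon)$, then $\tilde\psi(v+w)+\tilde\psi(v-w)\le3\varepsilon/2$. Since $u\pm w/2$ is the midpoint of $v\pm w$ and $2u-v$,

$$\tilde\psi(u+w/2)+\tilde\psi(u-w/2)\le\tfrac34\varepsilon+\tilde\psi(2u-v)\le\varepsilon.\qquad\square$$

Introduce the measure

$$d\mu(u)=\varepsilon^n\,(\operatorname{vol}M(u,\varepsilon))^{-2}\,du.$$

We estimate it by passing to the space of slopes, in the spirit of the polar correspondence between caps used in [1]. Let

$$\partial_\varepsilon\psi(u)=\{p\mid\psi(u+w)\ge\psi(u)+p\cdot w-\varepsilon\ \ \forall w\},$$

and let $K(p)$ be the convex body on which $\psi(v)-p\cdot v$ is within $3\varepsilon$ of its minimum. Call $p$ *attached* to $u$ if

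$$p\in\partial_\varepsilon\psi(u),\qquad u+M(u,\varepsilon)\subset K(p)\subset u+16(n+1)M(u,\varepsilon).$$

**Lemma 1** *Let $X\subset\mathbb R^n$ and $g,G\ge0$ be measurable. If $g(u)\le G(p)$ whenever $p$ is attached to $u\in X$, then $\int_Xg\,d\mu\lesssim\int G(p)\,dp$.*

*Proof* Fix $u$, and write $M=M(u,\varepsilon)$ and $T=\partial_\varepsilon\psi(u)$. The support function of $T$ at $w$ is $\inf_{t>0}(\psi(u+tw)-\psi(u)+\varepsilon)/t$ [14, Sect. 23]. Replacing $\psi$ by $\tilde\psi$ only translates $T$.

If $\|w\|_M=1$, then after a change of sign $\tilde\psi(u+w)\ge\varepsilon/2$. The infimum for $\tilde\psi$ is then at least $\varepsilon/2$ at $w$, and it is nonnegative at $-w$. Hence the range of $p\cdot w$ on $T$ has length at least $\frac\varepsilon2\|w\|_M$ for all $w$.

The centroid $p_0$ of a convex body lies at least $1/(n+1)$ of the width away from each supporting hyperplane. With $a=1/(4n+4)$, every $p\in p_0+a\varepsilon M^\circ$ therefore satisfies

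$$\psi(u+w)-\psi(u)-p\cdot w\ge a\varepsilon\|w\|_M-\varepsilon\qquad\forall w.$$

This gives $p\in T$ and $K(p)\subset u+(4/a)M$. For $w\in M$ the left sides at $w$ and $-w$ have sum at most $\varepsilon$, so each is at most $2\varepsilon$. Since $p\in T$, we get $u+M\subset K(p)$.

The slopes attached to $u$ thus have volume $\gtrsim\varepsilon^n/\operatorname{vol}M$. For each of them $u\in K(p)$ and $\operatorname{vol}K(p)\lesssim\operatorname{vol}M$. Consequently

$$\int_Xg\,d\mu\lesssim\int\!\!\int_{u\in K(p)}\frac{G(p)}{\operatorname{vol}K(p)}\,du\,dp=\int G(p)\,dp.\qquad\square$$

The regions need not shrink in every direction as the tolerance decreases, but they do so on average. For $\varepsilon\le\eta\le1$ put

$$\delta(u)=\min\{s\mid M(u,\varepsilon)\subset sM(u,\eta)\}.$$

**Proposition 2** *We have*

$$\mu([-3,3]^n)\lesssim1, \tag{3}$$

$$\int_{[-2,2]^n}\delta\,d\mu\lesssim\sqrt{\varepsilon/\eta}. \tag{4}$$

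*Proof* Slopes attached to points of $[-3,3]^n$ satisfy $|p|\lesssim1$, so Lemma 1 gives (3).

For (4), fix $z$ and put $W=M(z,\eta)$ and $X_z=z+\frac14W$. We first show that

$$\int_{X_z}\delta\,d\mu\lesssim\sqrt{\varepsilon/\eta}\ \frac{\eta^n}{\operatorname{vol}W}. \tag{5}$$

Take bases as in (2) and a subgradient $p_z$ of $\psi$ at $z$. Let $p$ be attached to $u\in X_z$. On $z+W$, the function $\psi$ exceeds its supporting function of slope $p_z$ by at most $\eta$. Testing $p\in\partial_\varepsilon\psi(u)$ at $w=\pm e_i/2$ gives $|(p-p_z)\cdot e_i|\le4\eta$. Thus $p$ lies in

$$\Pi=\Big\{p_z+\sum_it_if_i\ \Big|\ |t_i|\le4\eta\Big\},\qquad\operatorname{vol}\Pi\lesssim\frac{\eta^n}{\operatorname{vol}W}.$$

With $s=\sqrt{\varepsilon\eta}$, define

$$\chi(p)=\max_{v\in z+3W}\{p\cdot(v-z)-\psi(v)\},\qquad\Delta_i(p)=\chi(p+sf_i)+\chi(p-sf_i)-2\chi(p).$$

Each function $t\mapsto\chi(p+tf_i)$ is convex and 3-Lipschitz. Its second difference with step $s$ has integral at most $6s^2$ over $\mathbb R$. Hence $\int_\Pi\Delta_i\lesssim(s^2/\eta)\operatorname{vol}\Pi$.

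Choose $w\in M(u,\varepsilon)$ with $\|w\|_{M(u,\eta)}=\delta(u)$. Proposition 1 gives $\delta(u)\le4\|w\|_W$ and $u\pm w\in z+3W$. Both points lie in $K(p)$, so they attain $\chi(p)$ up to $3\varepsilon$. Using one in $\chi(p+sf_i)$ and the other in $\chi(p-sf_i)$ yields $\Delta_i(p)\ge2s|f_i\cdot w|-6\varepsilon$. Therefore

$$\delta(u)\le\frac2s\sum_i(\Delta_i(p)+6\varepsilon).$$

Let $G(p)$ be the right side on $\Pi$ and zero elsewhere. Its integral is $\lesssim(s/\eta+\varepsilon/s)\operatorname{vol}\Pi$, and Lemma 1 proves (5).

Now let $u\in[-2,2]^n$. Every $z\in u+\frac1{16}M(u,\eta)$ lies in $[-3,3]^n$ and satisfies $u\in X_z$ and $M(z,\eta)\subset2M(u,\eta)$. So the integral of $1/\operatorname{vol}M(z,\eta)$ over those $z\in[-3,3]^n$ with $u\in X_z$ is at least $32^{-n}$. By Fubini's theorem and (5),

$$\int_{[-2,2]^n}\delta\,d\mu\lesssim\sqrt{\varepsilon/\eta}\int_{[-3,3]^n}\frac{\eta^n\,dz}{(\operatorname{vol}M(z,\eta))^2}.$$

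The last integral is bounded by (3), applied with $\eta$ in place of $\varepsilon$. □

## 3 Bilevel convex programming and certificates

We consider the problem

$$\min F(x,y)\quad\text{s.t.}\quad g_1(x,y)\le0,\quad y\text{ solves }\min\{d(y)\mid g_2(C(x),y)\le0\}, \tag{BCP}$$

where sign constraints are included in $g_1$ and $g_2$. Let $U=[0,1]^m$ and

$$D=\{(x,y)\mid g_1(x,y)\le0,\ g_2(C(x),y)\le0\},\qquad\theta(u)=\min\{d(y)\mid g_2(u,y)\le0\}.$$

We make two assumptions.

(H1) The functions $F,d,g_1,g_2$ are finite and jointly convex, $C$ is affine, $D$ is compact, and (BCP) has a feasible pair.

(H2) $C(x)\in U$ for all $(x,y)\in D$. The minimum $\theta(u)$ is attained for all $u\in U$, and $\theta$ is 1-Lipschitz on $U$.

The size of the box and the Lipschitz constant are matters of scaling. The Lipschitz property itself is an assumption beyond those of [17]. For linear data it holds whenever the follower's problem is solvable throughout the box. The monotonicity assumed in [17], namely that $g_2$ decreases in $u$, is not needed for our upper bounds and holds in all our examples.

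The function $\theta$ is convex on $U$. It has the convex 1-Lipschitz extension

$$\varphi(u)=\min\{d(y)+|u-v|\mid v\in U,\ g_2(v,y)\le0\}, \tag{6}$$

and each value of $\varphi$ costs one convex program. We count convex programs as exactly solved and do not count other operations.

A pair $(x,y)\in D$ is *$\varepsilon$-feasible* if $d(y)\le\theta(C(x))+\varepsilon$. For $S\subset U$, let $\beta^*(S)$ be the infimum of $F$ over the convex hull of the feasible pairs of (BCP) with $C(x)\in S$. No convex relaxation of these pairs gives a better bound.

An *$\varepsilon$-certificate* consists of an $\varepsilon$-feasible pair $(\bar x,\bar y)$ and finitely many convex subsets of $U$, called *cells*, which cover $U$ and satisfy

$$\beta^*(S)\ge F(\bar x,\bar y)-\varepsilon.$$

A method that branches on $u$, bounds by convex relaxations and stops with tolerance $\varepsilon$ leaves such a certificate. A piece removed by a reduction step, because a convex relaxation has no improving point over it, counts as a cell.

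Call a function *$\varepsilon$-flat* on $S$ if it lies between $\ell$ and $\ell+\varepsilon$ on $S$ for some affine $\ell$. For a polytope $S\subset U$ with vertex set $V$, put

$$\beta(S)=\min\Big\{F(x,y)\ \Big|\ (x,y)\in D,\ C(x)=\sum_{v\in V}t_vv,\ d(y)\le\sum_{v\in V}t_v\theta(v),\ t\ge0,\ \sum_{v\in V}t_v=1\Big\}. \tag{7}$$

Upper interpolation of a convex value function is a known device; see, e.g., [6].

**Proposition 3** *We have $\beta(S)\le\beta^*(S)$. If $\theta$ is $\varepsilon$-flat on $S$, every pair feasible in (7) is $\varepsilon$-feasible. Both assertions also hold for the program*

$$\min\{F(x,y)\mid(x,y)\in D,\ C(x)\in S,\ d(y)\le\ell(C(x))+\varepsilon\} \tag{8}$$

*when $\ell$ is affine and $\ell\le\theta\le\ell+\varepsilon$ on $S$.*

*Proof* Both programs have convex feasible sets containing every feasible pair over $S$. In the flat case both imply $d(y)\le\ell(C(x))+\varepsilon\le\theta(C(x))+\varepsilon$. □

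So a cover of $U$ by polytopes on which $\theta$ is $\varepsilon$-flat gives a certificate: solve (7) or (8) on each cell and keep the best pair. Its value does not exceed the optimal value of (BCP).

## 4 Block subdivision

Partition the coordinates into blocks. A *block subdivision* of a cube is obtained by repeatedly splitting one cell by a hyperplane whose equation involves only one block. Its *depth* is the depth of the resulting binary tree.

**Proposition 4** *Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, let the coordinates be divided into at most two blocks, and let $0<\varepsilon\le1$. Then $[0,1]^n$ has a block subdivision with $O(\varepsilon^{-n/2})$ cells and depth $O(\log(2/\varepsilon))$ such that $\varphi$ is $\varepsilon$-flat on each cell. It can be constructed from $O(\varepsilon^{-n/2})$ values of $\varphi$.*

The proof occupies Sects. 4.1–4.3. Hierarchies of Macbeath regions come from [2], and bounding fragmentation by a random choice goes back to [13]. The number two enters through the Cauchy–Schwarz inequality and the square in the definition of $\mu$.

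### 4.1 Nets

We may assume $\varepsilon=2^{-J}$. Let the blocks span subspaces $E_1,E_2$ of dimensions $n_1,n_2$. If $n_2=0$, all factors belonging to the second block are read as 1. For $0\le j\le J$ put

$$M_{b,j}(u)=M(u,2^{-j})\cap E_b,\qquad P_j(u)=M_{1,j}(u)+M_{2,j}(u)\subset2M(u,2^{-j}).$$

The set $M_{b,j}(u)$ is the region of Sect. 2 for the restriction of $\psi$ to $u+E_b$. Proposition 2 therefore applies on each such slice.

Proposition 1 gives $P_j\subset P_{j-1}\subset2P_j$ and

$$v\in u+\tfrac18P_j(u)\ \Longrightarrow\ \tfrac14P_j(u)\subset P_j(v)\subset2P_j(u). \tag{9}$$

Hence, for $a\le1/8$,

$$z\in v+aP_j(v)\ \Longrightarrow\ v+aP_j(v)\subset z+8aP_j(z). \tag{10}$$

Set $\kappa=1/400$, $\rho=\kappa/(4n)$ and $\Omega=[-2,2]^n$. A *model* of $P_j(v)$ is a product $R_v$ of symmetric polytopes, one in each block, with $P_j(v)\subset R_v\subset2P_j(v)$.

**Lemma 2** *There are finite sets $Z_0,\dots,Z_J\subset[0,1]^n$ such that, for each $j$, the sets $v+\rho P_j(v)$ with $v\in Z_j$ cover the cube, while the sets $v+\frac\rho{40}P_j(v)$ are disjoint. These points and their models can be found from $O(\varepsilon^{-n/2})$ values of $\varphi$.*

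*Proof* If $P_j(v)$ is known up to a constant factor, $O(1)$ values give a model. Indeed, in each block test membership on a symmetric grid that is $\frac14$-dense in the norm of $M_{b,j}(v)$. The convex hull of the accepted points contains $\frac12M_{b,j}(v)$, and we double it.

For $j\ge1$, the cube is covered by its intersections with the sets $v+\rho R_v$, $v\in Z_{j-1}$. On such an intersection $\frac1{16}R_v\subset P_j\subset2R_v$, by (9). So we can choose $O(1)$ candidates $z$ in it such that the sets $z+\frac\rho{20}P_j(z)$ cover it, and compute their models. For $j=0$ do the same on the whole cube, using $\frac13B\subset P_0\subset2B$.

Let $Z_j$ be a maximal family of candidates for which the sets $z+\frac\rho{40}R_z$ are disjoint. For every candidate $z$, the set $z+\frac\rho{20}P_j(z)$ meets $v+\frac\rho{20}P_j(v)$ for some $v\in Z_j$. By (9) and (10) it lies in $v+\frac{17\rho}{20}P_j(v)$. This proves the covering property.

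Finally, disjointness, (9), the Cauchy–Schwarz inequality and (3) give

$$|Z_j|\lesssim\int_\Omega\frac{du}{\operatorname{vol}M_{1,j}(u)\operatorname{vol}M_{2,j}(u)}\lesssim2^{jn/2}.$$

Summing over $j$ bounds the number of values used. □

### 4.2 Branching

For $v\in Z_j$, apply (2) to each factor of $R_v$. This gives $n$ linear forms $f_i$, each involving one block. For a parameter $\lambda\in[1,2]$, common to all $v$ and $j$, put

$$Q_v=\{u\mid|f_i\cdot(u-v)|\le\lambda\rho,\ i=1,\dots,n\}.$$

Then $v+\rho P_j(v)\subset Q_v\subset v+\kappa P_j(v)$.

Start with the cube and perform stages $j=0,\dots,J$. At stage $j$, take each current cell $S$ and all $v\in Z_j$ for which $v+\kappa P_j(v)$ meets $S$. Cut $S$ and its pieces successively by all facet hyperplanes of these $Q_v$. A cut is made only if it meets the interior of the piece.

After stage $j$ each cell lies in some $Q_v$ with $v\in Z_j$. Indeed, an interior point of the cell lies in some $Q_v$, and no facet hyperplane of this $Q_v$ crosses the cell. In particular each final cell lies in $v+M(v,\varepsilon)$ for some $v$, so $\varphi$ is $\varepsilon$-flat on it.

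For $u\in\Omega$, let $N(u)=u+8\kappa P_J(u)$. For $j\ge1$, let $H_j(u)$ consist of the facet hyperplanes of the $Q_v$ with $v\in Z_j\cap(u+\frac18P_j(u))$. Let $H_0(u)$ consist of all hyperplanes of stage 0.

**Lemma 3** *We have $|H_j(u)|\lesssim1$. If a cell present at the start of stage $j$ meets $N(u)$, all hyperplanes applied to it in that stage belong to $H_j(u)$.*

*Proof* The case $j=0$ is clear. For $j\ge1$ and the points $v$ defining $H_j(u)$, the sets $v+\frac\rho{160}P_j(u)$ are disjoint by (9), and they lie in $u+P_j(u)$. Comparing volumes bounds their number.

Let $z\in S\cap N(u)$. The cell $S$ lies in a parallelotope of stage $j-1$, so (10) and (9) give

$$S\subset z+8\kappa P_{j-1}(z)\subset z+32\kappa P_j(u)\subset u+40\kappa P_j(u).$$

If $v+\kappa P_j(v)$ meets $S$ at $z'$, then $P_j(v)\subset4P_j(z')\subset8P_j(u)$. Hence $v\in u+48\kappa P_j(u)$, and $48\kappa<1/8$. □

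Each stage thus adds $O(1)$ to the depth, which proves the depth bound.

### 4.3 Counting the cells

Let $\nu_{b,j}(u,\lambda)$ be the number of hyperplanes in $H_j(u)$ that involve block $b$ and meet $N(u)$. Put $\nu_b=\sum_j\nu_{b,j}$.

Two final cells contained in $N(u)$ are separated by the cut at their last common ancestor. By Lemma 3, this cut is one of the hyperplanes just counted. An arrangement of $\nu$ hyperplanes in $\mathbb R^k$ has at most $(1+\nu)^k$ regions. Choosing a generic point in each cell, we see that $N(u)$ contains at most $\prod_b(1+\nu_b)^{n_b}$ final cells.

Every final cell lies in $v+\kappa P_J(v)$ for some $v\in Z_J$. By (10), this set lies in $N(u)$ for all $u\in v+\frac\rho{40}P_J(v)$. Integrating over these disjoint sets and using (9), we bound the number $T(\lambda)$ of final cells by

$$T(\lambda)\lesssim\int_\Omega\ \prod_{b=1}^2\frac{(1+\nu_b(u,\lambda))^{n_b}}{\operatorname{vol}M_{b,J}(u)}\,du. \tag{11}$$

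Let $\delta_{b,j}(u)$ be the least $s$ with $M_{b,J}(u)\subset sM_{b,j}(u)$. For $j\ge1$, consider a hyperplane $\{z\mid f\cdot(z-v)=\pm\lambda\rho\}$ of block $b$ in $H_j(u)$. By (9), $|f\cdot w|\le4\delta_{b,j}(u)$ for $w\in P_J(u)$. So this hyperplane meets $N(u)$ only for $\lambda$ in an interval of length $O(\delta_{b,j}(u))$. Hence

$$\nu_{b,j}\lesssim1,\qquad\int_1^2\nu_{b,j}\,d\lambda\lesssim\delta_{b,j}(u).$$

Equip $\Omega\times[1,2]$ with the measure $d\mu_b=\varepsilon^{n_b}(\operatorname{vol}M_{b,J}(u))^{-2}du\,d\lambda$. Applying Proposition 2 on each slice parallel to $E_b$ shows that its total mass is $O(1)$ and that

$$\int\nu_{b,j}^{2n_b}\,d\mu_b\lesssim\int\nu_{b,j}\,d\mu_b\lesssim2^{(j-J)/2}\qquad(1\le j\le J).$$

By Minkowski's inequality,

$$\|1+\nu_b\|_{L^{2n_b}(\mu_b)}\lesssim1+\sum_{j=1}^J2^{(j-J)/(4n_b)}\lesssim1.$$

The Cauchy–Schwarz inequality in (11) now gives $\int_1^2T(\lambda)\,d\lambda\lesssim\varepsilon^{-n/2}$. Some $\lambda$ therefore has $T(\lambda)\lesssim\varepsilon^{-n/2}$, and choosing it needs no further values of $\varphi$. This proves Proposition 4. □

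### 4.4 Any number of blocks

**Proposition 5** *Assume (H1) and (H2), let $0<\varepsilon\le1$, and let $\alpha$ be given by (1). There is an $\varepsilon$-certificate whose cells form a block subdivision of $U$ with $O(\varepsilon^{-\alpha})$ cells and depth $O(\log(2/\varepsilon))$. It can be found by solving $O(\varepsilon^{-\alpha})$ convex programs.*

*Proof* Let $\varepsilon'$ be a small constant multiple of $\varepsilon$. By bisection, divide the range of the coordinates outside the two largest blocks into $O(\varepsilon^{-(m-m_1-m_2)})$ cubes of diameter at most $\varepsilon'$. For each cube, fix these coordinates at its centre and apply Proposition 4, with tolerance $\varepsilon'$, to the resulting restriction of (6). This gives $O(\varepsilon^{-\alpha})$ cells. By the Lipschitz property, $\theta$ is $3\varepsilon'$-flat on each.

In each cell choose a simplex of maximal volume, and interpolate $\theta$ affinely at its $m+1$ vertices. By maximality, all barycentric coordinates of points of the cell lie in $[-1,1]$. The interpolation error on the cell is therefore at most $3(m+2)\varepsilon'$. With $\varepsilon'=\varepsilon/(6m+12)$, subtracting $\varepsilon/2$ from the interpolant gives $\ell$ with $\ell\le\theta\le\ell+\varepsilon$. Now solve (8) on each cell. □

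## 5 Rectangular subdivision

For boxes, the branching rule of [17] already has the optimal order once the bound (7) is used.

**Algorithm**

*Step 0* Start with the single box $U$.

*Step 1* Compute $\beta(S)$ for every new box $S$.

*Step 2* Select a box of least bound, and let $(x,y)$ solve (7) for it. If $(x,y)$ is $\varepsilon$-feasible, stop.

*Step 3* Bisect a longest edge of this box and return to Step 1.

**Proposition 6** *Assume (H1), (H2), $m\ge2$ and $0<\varepsilon\le1$. The algorithm stops with an $\varepsilon$-certificate after $O(\varepsilon^{-(m-1)})$ iterations.*

*Proof* Form $M(u,\varepsilon)$ from (6). Let $2r_i(u)$ be the length of its intersection with the $i$th axis, and put $r=\min_ir_i\ge\varepsilon/3$.

A box containing $u$ with all edges at most $r(u)/m$ lies in $u+M(u,\varepsilon)$. By Propositions 1 and 3 it is never split. The children of a box with longest edge $s$ have all edges at least $s/2$. Hence every box other than $U$ has volume at least $(r(u)/2m)^m$ for each of its points $u$. At any time the number of boxes is therefore

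$$\lesssim1+\int_Ur^{-m}\,du\lesssim1+\varepsilon^{2-m}\sum_i\int_Ur_i^{-2}\,du\lesssim\varepsilon^{1-m},$$

where the last step is (3) with $n=1$ on lines parallel to the axes. At termination $F(x,y)\le\beta(S)\le\beta^*(S)$ for all boxes. □

## 6 Lower bounds

Let $h:\mathbb R^m\to\mathbb R$ be convex and decreasing, and nonnegative on $U$. Consider

$$\min\ h(x)-y\quad\text{s.t.}\quad x\in U,\quad y\text{ solves }\min\{y\mid h(x)\le y,\ 0\le y\le h(0)\}. \tag{$P_h$}$$

Here $C(x)=x$ and $\theta=h$ on $U$. Every pair $(u,h(u))$ is optimal, with value 0. The reductions of [17] retain all optimal pairs, so they remove no value of $u$. If $h$ is polyhedral, a bounded leader's variable $x_0\ge h(x)$ and the objective $x_0-y$ turn $(P_h)$ into a bilevel linear program. The following arguments apply to both forms.

**Lemma 4** *If $S$ is a cell of an $\varepsilon$-certificate for $(P_h)$ and $z\pm w\in S$, then*

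$$h(z+w)+h(z-w)-2h(z)\le4\varepsilon. \tag{12}$$

*Proof* Every $\varepsilon$-feasible pair has value at least $-\varepsilon$, so $\beta^*(S)\ge-2\varepsilon$. Evaluate $F$ at the midpoint of the optimal pairs over $z+w$ and $z-w$. □

Let $o$ be the centre of $U$. We use functions

$$h(u)=c\Big(\sum_{A\in\mathcal A}\|A(u-o)\|_1+\tau\sum_i\max\{0,1-u_i\}^2+c'\sum_i(1-u_i)\Big), \tag{13}$$

where $\mathcal A$ is a finite set of matrices and $\tau\in\{0,1\}$. We take $c'$ large enough to make $h$ decreasing, and then $c>0$ small enough to make it 1-Lipschitz on $U$. All terms are convex, so each, with its factor $c$, satisfies (12) separately.

To cover linear changes of variables, let $\mathbb R^m=V_1\oplus\dots\oplus V_q$ be any decomposition with $\dim V_b=m_b$. A *product cell* is a set $U\cap(S_1+\dots+S_q)$ with convex $S_b\subset V_b$. Cells of block subdivisions are product cells.

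**Proposition 7** *For any $m_1\ge\dots\ge m_q$ there is one program $(P_h)$, satisfying (H1) and (H2) and linear if $m_1=m_2$, with the following property. For all sufficiently small $\varepsilon$ and every decomposition with these dimensions, every $\varepsilon$-certificate made of product cells for that decomposition has $\gtrsim\varepsilon^{-\alpha}$ cells.*

*Proof* For any subspaces $V_1,\dots,V_q$ of the given dimensions, independent or not, some rational $m_2\times m$ matrix has rank $\min\{m_2,m_b\}$ on every $V_b$. The tuples of subspaces form a compact space, and singular values are continuous. So there are a finite set $\mathcal A$ and $\sigma>0$ such that, for every tuple, some $A\in\mathcal A$ has these ranks, with all nonzero singular values of the restrictions at least $\sigma$. For $q=1$ take $A=0$. Use this set in (13), with $\tau=1$ exactly when $m_1>m_2$.

Given a decomposition, choose such an $A$. Then $V_0=V_1\cap\ker A$ has dimension $m_1-m_2$. The cells must cover the $(m-m_2)$-dimensional disc

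$$\Gamma=\{u\mid A(u-o)=0,\ |u-o|\le1/4\}.$$

We bound the part of $\Gamma$ in one cell $S$ by the exchange argument familiar from communication complexity [11].

Let $u,u'\in S\cap\Gamma$. Put $z=(u+u')/2$ and write $u'-u=\sum_bw_b$ with $w_b\in V_b$. As $S$ is a product cell, it contains $z\pm sw_b$ whenever $0\le s\le1/2$ and $s|w_b|\le1/4$. For $b\ge2$ we have $|Aw_b|\ge\sigma|w_b|$, so (12) gives

$$2c\sigma\min\{|w_b|/2,\ 1/4\}\le4\varepsilon.$$

For small $\varepsilon$ this means $|w_b|\lesssim\varepsilon$. Then $|Aw_1|\lesssim\varepsilon$, because $A(u'-u)=0$. Hence $w_1$, and also $u'-u$, lies within $O(\varepsilon)$ of $V_0$. If $V_0\ne\{0\}$, the quadratic term in (13) also gives $|u'-u|\lesssim\sqrt\varepsilon$.

The $(m-m_2)$-dimensional volume of $S\cap\Gamma$ is therefore

$$\lesssim\varepsilon^{m-m_1}\,\varepsilon^{(m_1-m_2)/2}=\varepsilon^\alpha.$$

The volume of $\Gamma$ is a positive constant, and the assertion follows. □

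Propositions 5 and 7 prove (1). The lower bound allows overlapping cells, so requiring the cells to come from a binary tree costs only a constant factor in the worst case.

## 7 Discussion

### 7.1 Sparse cuts

Instead of fixing blocks, one may let each cut involve any $k$ of the variables, chosen anew at every node.

**Proposition 8** *Let $1\le k\le m$ and $r=\lceil m/k\rceil$. There is a program $(P_h)$ satisfying (H1) and (H2) for which, when $\varepsilon$ is small, every $\varepsilon$-certificate made of polytopes defined by inequalities in at most $k$ variables each has $\gtrsim\varepsilon^{1-(m+r)/2}$ cells.*

*Proof* In (13) take $\tau=1$ and the single row $A=(1,\dots,1)$. Put $g(u)=A(u-o)$. By (12), every cell $S$ has diameter $O(\sqrt\varepsilon)$. Also, $g$ cannot take both values $\pm3\varepsilon/c$ on $S$. Changing the sign of $A$ if necessary, assume $g\ge-3\varepsilon/c$ on $S$.

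Let $u_0$ minimize $g$ on $S$. By linear programming duality and Carathéodory's theorem, $A=a_1+\dots+a_m$, where each $a_j$ has at most $k$ nonzero entries and $a_j\cdot(u-u_0)\ge0$ on $S$. On $S'=S\cap\{|g|\le\varepsilon\}$ these nonnegative terms have sum $O(\varepsilon)$, so each is $O(\varepsilon)$.

For $s=1,\dots,r$, choose a coordinate $i_s$ outside the supports of $a_{j_1},\dots,a_{j_{s-1}}$. This is possible since $(r-1)k<m$. Then choose $j_s$ so that entry $i_s$ of $a_{j_s}$ has modulus at least $1/m$. The resulting $r\times r$ submatrix is triangular, with determinant at least $m^{-r}$ in modulus.

Integrating first over these $r$ coordinates gives $\operatorname{vol}S'\lesssim\varepsilon^r\varepsilon^{(m-r)/2}$. The sets $S'$ cover a slab of volume $\gtrsim\varepsilon$, and the assertion follows. □

**Corollary 1** *Branching on hyperplanes in at most $k$ variables yields $\varepsilon$-certificates with $O(\varepsilon^{-m/2})$ cells for all programs satisfying (H1) and (H2) if and only if $2k\ge m$. No family of convex cells has a better worst-case order.*

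*Proof* If $2k\ge m$, apply Proposition 5 with at most two blocks of size at most $k$. If $2k<m$, then $r\ge3$, and Proposition 8 gives $\gtrsim\varepsilon^{-(m+1)/2}$ cells. The last assertion is Proposition 7 with $q=1$. □

For general $2\le k<m/2$ we have not determined the exponent. The results above place it between $(m+\lceil m/k\rceil)/2-1$ and $m-k$.

### 7.2 Scope of the model

The lower bounds concern branching on the linking variables with convex relaxations. They do not cover branching on multipliers, on complementarity conditions or on the follower's objective value. All constants depend on $m$, and we make no claim that the construction of Sect. 4 is efficient in practice.

## 8 Illustrative examples

The functions $h$ below are left unscaled.

**Example 1** Let $m=3$ and $h(u)=\max\{0,\frac32-u_1-u_2-u_3\}$. Suppose a box of a certificate contains two points $u,u'$ of the plane $u_1+u_2+u_3=\frac32$. Exchanging their $i$th coordinates gives two points of the box whose midpoint is on the plane, and (12) yields $|u_i-u_i'|\le4\varepsilon$.

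For even $N<1/(4\varepsilon)$, the $3N^2/4+3N/2+1$ points of $U\cap N^{-1}\mathbb Z^3$ on the plane thus need different boxes. With $\varepsilon=10^{-4}$ and $N=2498$, more than 4.6 million boxes are needed, even with convex hull bounds. One cut along the plane solves the problem exactly.

**Example 2** Let $m\ge2$ and $h(u)=\sum_i(1-u_i)$. The algorithm of Sect. 5 stops at the first box.

In the BRB method the incumbent value is 0 and reduction removes no value of $u$. On a box $[a,b]$ with edges $s_i=b_i-a_i$, the relaxation in [17, Eq. (28)] admits every $(x,y)\in D$ with $x\in[a,b]$ and

$$y=h(b)+(h(a)-h(b))\sum_i\frac{b_i-x_i}{s_i}\le h(a).$$

Take for $x$ the vertex joined to $b$ by a shortest edge, of length $s_j$, and take $y=h(a)$. The objective value is $s_j-\sum_is_i\le-\max_is_i$. With this bound, or the weaker corner bound of [17], a box can be deleted at absolute tolerance $\varepsilon$ only if all its edges are at most $\varepsilon$. At least $\varepsilon^{-m}$ boxes are generated.

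## 9 Conclusion

For bilevel convex programs with a fixed number of linking variables and a Lipschitz value function, block branching with convex relaxations has worst-case order $\varepsilon^{-(m-(m_1+m_2)/2)}$. For $m\ge2$, vertex interpolation brings the rectangular method of [17] to order $\varepsilon^{-(m-1)}$, and no convex relaxation or fixed linear change of variables improves this. To reach the best possible order $\varepsilon^{-m/2}$, cuts involving half of the linking variables are necessary and sufficient.
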